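\documentclass[preprint,12pt]{elsarticle}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\WF}{\hat\theta_{\mathrm{WF}}}
\newcommand{\RA}{\hat\theta_{L,A}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\begin{document}
\begin{frontmatter}
\title{Wallace-Freeman in function space, a threshold at Brownian motion, and the collapse of risk-averse estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brand showed that on regular finite-dimensional problems, all well-behaved loss functions obeying four invariance axioms have the same risk-averse estimator, that of Wallace and Freeman. We determine what becomes of this parametrisation-free posterior mode in nonparametric and semiparametric regression with a Gaussian process prior. If the prior is smooth enough and is placed on the variance-stabilised scale, the axioms again single out one estimator. It is given by the Wallace-Freeman formula with the efficient Fisher information, and it is consistent. On any other scale the estimate collapses onto a set that does not depend on the data.

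The smoothness condition is sharp. For a stationary prior, the axioms characterise the Wallace-Freeman estimator in binary regression if and only if the covariance eigenvalues are $o(j^{-2})$, that is, decay faster than those of Brownian motion.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The most literal Bayesian answer to a point estimation problem is the parameter value that is most probable given the observation $x$. On a continuous parameter space, this has no meaning until one decides which neighbourhoods of different points are of equal size.

Brand \citep{Brand18,Brand24} lets the statistical model decide. His \emph{risk-averse estimator} maximises the posterior probability that the loss $L(\bth,\hat\theta)$ is vanishingly small, and four invariance axioms force $L$ to depend only on the distribution of the likelihood ratio. On regular problems with finitely many parameters, all well-behaved choices of such an $L$ give the Wallace-Freeman estimator \citep{WF87,Jermyn},
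\[
\WF(x)=\argmax_\theta \frac{f(\theta|x)}{\sqrt{|I_\theta|}},
\]
where $I_\theta$ is the Fisher information.

In this paper the parameter is $\theta=(u,\beta)$, where $u$ is a function with a Gaussian process prior and $\beta$ is a finite, possibly empty, vector. The response at a design point $t$ has distribution $Q_{(u(t),\beta)}$. Gaussian process classification, count regression and regression with an unknown noise level all take this form. There is now neither a Lebesgue density nor a Fisher determinant, but risk-averse estimation and the axioms still make sense. We ask whether they single out an estimator, and whether it is a usable one.

The answer depends on two things. The first is the link, that is, the scale on which $u$ enters $Q$. Write $I$ for the Fisher information of the family $Q$. If its block $I_{uu}$ is constant and the prior is smooth enough, every risk-averse estimator equals
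\begin{equation}\label{Eq:WF}
\WF(x)=\argmax_\theta\frac{f(\theta|x)}{\sqrt{|I^{\mathrm{eff}}_\theta|}},
\qquad
I^{\mathrm{eff}}_\theta=\int\left(I_{\beta\beta}-I_{\beta u}I_{uu}^{-1}I_{u\beta}\right)(\theta(t))\,\mu(\mathrm{d}t).
\end{equation}
Here $\mu$ is the design distribution and $f(\theta|x)$ is the likelihood penalised by the prior's Cameron-Martin norm. This estimator is consistent, and has the usual optimal rate under Mat\'ern priors. If $u$ is real-valued and $I_{uu}$ is not constant, the estimate takes only values that minimise $I_{uu}$, whatever the data. With the logistic link, for example, it reports the most extreme probability allowed, everywhere. When $u$ has several components, curvature of the Fisher metric can rule out all links. This happens for classification into three classes.

The second is the roughness of the prior. For Mat\'ern priors in $d$ dimensions, ``smooth enough'' means smoothness greater than $d/2$, and we prove that this cannot be relaxed. In binary regression at smoothness exactly $d/2$, the estimator acquires an explicit extra penalty that depends on the fourth derivative of the loss. Below $d/2$, the Jeffreys divergence always returns the fair coin, while the Jensen-Shannon divergence always favours the most biased one. Both satisfy all four axioms.

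These results rest on exact asymptotics for the posterior mass of small loss balls, including Hellinger and Kullback-Leibler balls. Such balls need not be convex or symmetric, and their shape varies with their centre. The established theory of posterior modes in function space \citep{Dashti,Helin,Lambley} uses translates of a norm ball, and we follow its use of $\Gamma$-convergence \citep{Ayanbayev}. Definitions of modes for a given metric are classified in \citep{KLS}. Invariant estimates for models with many parameters, and some of their pathologies, are studied in \citep{Qiu}.

The closest precedent for our collapse result is due to Selk \citep{Selk}, who shows that in infinite dimension a non-constant conformal change of metric typically sends ratios of small-ball probabilities to zero or infinity. For ellipsoids, exact small-ball asymptotics and their comparison through determinants are classical \citep{Li,NazarovPusev,NazarovPetrova}, and we borrow the exponential tilting used there. The extra penalty at the threshold is akin to the curvature term in the Onsager-Machlup functional of a diffusion \citep{TW}. Penalising roughness on a variance-stabilised scale goes back to Good and Gaskins \citep{GoodGaskins}. Our results give that choice an axiomatic justification.

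\section{Background}

Throughout, $c$ and $C$ are positive constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

\subsection{Gaussian priors}

Let $T$ be a compact metric space and $\mu$ a non-atomic probability measure on it with full support. Integrals written without a measure are over $\mu$. For $p\ge1$ and $m\ge0$, let
\[
\cB=C(T;\R^p)\times\R^m\ \subset\ \cH=L^2(\mu;\R^p)\times\R^m .
\]
We view $\theta=(u,\beta)$ as the function $t\mapsto(u(t),\beta)\in\R^M$, where $M=p+m$. The norms of $\cB$ and $\cH$ are $\|\cdot\|_\infty$ and $\|\cdot\|$.

Let $G$ be a centred Gaussian measure with full support in $\cB$. Its Cameron-Martin space $H$ is dense and compactly embedded in $\cB$. We set $\|h\|_H=\infty$ outside $H$. For these notions, the Cameron-Martin formula and Anderson's inequality, see \citep{Bogachev}.

A \emph{weight} is a measurable field $w$ of symmetric $M\times M$ matrices on $T$, with eigenvalues in a fixed compact subset of $(0,\infty)$. It defines a quadratic form $|\theta|_w^2=\int\theta^Tw\theta$, whose operator on $\cH$ we call $\hat w$. Put
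\[
\Delta_\tau(w)=-\log\int e^{-\tau|\theta|_w^2/2}\,G(\mathrm{d}\theta)=\frac12\sum_j\log(1+\tau c_j(w)),
\]
where the $c_j(w)>0$ are the covariance eigenvalues of $G$ relative to $|\cdot|_w$. Let $X_\tau^w$ have law proportional to $e^{-\tau|\theta|_w^2/2}G(\mathrm{d}\theta)$. It is a centred Gaussian with squared Cameron-Martin norm $\|y\|_H^2+\tau|y|_w^2$. Denote its covariance operator by $\Sigma_\tau^w$, and define
\[
v_\tau(t)=\E|X_\tau^{\mathrm{Id}}(t)|^2,\qquad N_\tau=\tau\int v_\tau,\qquad \cE_\tau=\tau\int v_\tau^2,\qquad \sigma_\tau(w)^2=-\partial_\tau^2\Delta_\tau(w).
\]

\begin{defi}
We call $G$ \emph{smooth} if $\cE_\tau\to0$ as $\tau\to\infty$, and \emph{even} if $v_\tau(t)\asymp\int v_\tau$ uniformly in $t\in T$ and $\tau\ge1$.
\end{defi}

Two classes of examples are of most interest. In both, $\mu$ is Lebesgue measure.

A stationary process on a torus, with $p=1$ and $m=0$, is even, because $v_\tau=\sum_jc_j/(1+\tau c_j)$. It is smooth exactly when its ordered eigenvalues satisfy $c_j=o(j^{-2})$. For sufficiency, split the sum at $j=\epsilon\sqrt\tau$. For necessity, take $\tau=1/c_j$, which gives $\cE_\tau\ge j^2c_j/4$.

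Next, let $T$ be a $d$-dimensional cube or torus and let the $u$-part of $H$ be the Sobolev space of order $s>d/2$, as for a Mat\'ern prior of smoothness $s-d/2$. The variance of a linear functional is its squared norm on the Cameron-Martin space. Hence $v_\tau(t)\asymp\tau^{-1+d/2s}$, with the upper bound coming from the Gagliardo-Nirenberg inequality and the lower bound from a bump of width $\tau^{-1/2s}$. Such a prior is even and has $\cE_\tau\asymp\tau^{d/s-1}$.

We use the following facts, which hold uniformly in the weights as $\tau\to\infty$.

\begin{enumerate}[label=(G\arabic*)]
\item Changing $\tau$ or $w$ by a bounded factor, or by a factor $1+o(1)$, changes $\Sigma_\tau^w$ (as a quadratic form) and $\sigma_\tau(w)$ by a factor of the same kind. This follows from the Cameron-Martin norm and the min-max principle. In particular, $\E|X_\tau^w(t)|^j\asymp v_\tau(t)^{j/2}$. The eigenvalue series also give $\tau\sigma_\tau(w)\to\infty$, $\tau^2\sigma_\tau(w)^2\le CN_\tau$ and $\tau\,\partial_\tau\Delta_\tau(w)\asymp N_\tau$.

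\item $\|X_\tau^w\|_\infty\to0$ in probability. Indeed, $\E\|X_\tau^w\|^2\to0$, and by Anderson's inequality these laws are tight in $\cB$. Consequently $\sup_tv_\tau(t)\to0$ and $\cE_\tau=o(N_\tau)$.

\item With $w_z=(1-z)w_0+zw_1$, differentiation in $z$ gives
\[
\Delta_\tau(w_1)-\Delta_\tau(w_0)
=\frac\tau2\int_0^1\E\left[|X_\tau^{w_z}|_{w_1}^2-|X_\tau^{w_z}|_{w_0}^2\right]\mathrm{d}z
=\frac12\int_0^1\tr\left[\tau\Sigma_\tau^{w_z}(\hat w_1-\hat w_0)\right]\mathrm{d}z .
\]
The operator $\hat w^{1/2}\tau\Sigma_\tau^w\hat w^{1/2}$ has eigenvalues $\tau c_j/(1+\tau c_j)$ in a fixed basis. So $\tau\Sigma_\tau^w$ is bounded and, for each fixed $w$, tends strongly to $\hat w^{-1}$.
\end{enumerate}

We also need Talagrand's inequality \citep{Talagrand,FU}. If a law has finite relative entropy $\mathcal K$ with respect to that of a Gaussian $X$, it is the law of $X+Y$ for a coupling in which the expected squared Cameron-Martin norm of $Y$ is at most $2\mathcal K$.

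\subsection{Log-concavity}\label{S:logconcave}

Let $\Phi\ge0$ be continuous and convex on $\cB$, and let $K\subseteq\cB$ be closed and convex with $G(K)>0$. Put
\begin{equation}\label{Eq:tilt}
F(r)=G\{\theta\in K:\Phi(\theta)\le r\},\qquad Z(\tau)=\int_Ke^{-\tau\Phi}\,\mathrm{d}G,\qquad
\varphi_\tau(r)=\frac{\tau e^{-\tau r}F(r)}{Z(\tau)} .
\end{equation}
Gaussian measures are log-concave, so $F$ is log-concave. Thus $\varphi_\tau$ is a log-concave probability density. It is bounded by $\tau$, and its Laplace transform at $z$ is $\tau Z(\tau+z)/((\tau+z)Z(\tau))$.

Two standard properties will be used.
\begin{enumerate}[label=(L\arabic*)]
\item Log-concave densities whose laws converge weakly to a normal law converge uniformly to its density \citep[Proposition~2]{CuleSamworth}.
\item If $Y,Y'$ are independent with a log-concave density of maximum $\varphi^*$, then $\E|Y-Y'|\ge c/\varphi^*$ and $\E e^{c\varphi^*|Y-Y'|}\le2$, for a universal $c\le1/2$ \citep[Section~5]{LV}.
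\end{enumerate}

\section{Risk-averse estimation}

Let the parameter space $\Theta$ be a closed subset of $\cH$, with the topology of $\cH$. Following \citep{Brand18}, an \emph{attenuation function} is a non-increasing $C^1$ function $A:[0,\infty)\to[0,1]$ that starts at $A(0)=1$ and has a least zero $a_0<\infty$. The gain of a guess $h\in\Theta$ at level $k\in\mathbb N$ is
\begin{equation}\label{Eq:mixture}
U_k(h)=\E[A(kL(\bth,h))|x]=\int_0^{a_0}\Prob(L(\bth,h)\le a/k\,|\,x)\,(-A'(a))\,\mathrm{d}a .
\end{equation}

\begin{defi}
A sequence $(h_k)$ in $\Theta$ is \emph{risk averse} if $U_k(h_k)/\sup_\Theta U_k\to1$. The \emph{risk-averse estimate} $\RA(x)$ is the set of all cluster points of all risk-averse sequences.
\end{defi}

Brand takes cluster points of exact maximisers. We allow near-maximisers because $\Theta$ will not be compact. When exact maximisers exist they form risk-averse sequences, so our conclusions about such sequences apply to them.

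\section{The axioms}

The axioms of \citep{Brand18} require $L(\theta_1,\theta_2)$ to be unaffected by each of the following.
\begin{description}
\item[IRP:] A change of coordinates in parameter space.
\item[IRO:] A change of coordinates in observation space.
\item[IIA:] A change to the problem at parameter values other than $\theta_1$ and $\theta_2$.
\item[ISI:] Adding to the observation a variable that carries no further information about $\bth$.
\end{description}
Let $P$ and $Q$ be the laws of the observation at $\theta_1$ and $\theta_2$. Brand deduces that $L$ is a function $L(P,Q)$ that depends only on the law of
\[
\delta=\mathrm{d}P/\mathrm{d}Q-1
\]
under $Q$. Conversely, any such function obeys the four axioms. This property makes no reference to dimension, and we take it as the meaning of the axioms in function space. We realise $\delta$ as a function on $[0,1]$, write $L=\mathcal L(\delta)$, and write $\langle\cdot\rangle$ for expectation under $Q$. Losses are measurable and non-negative, and vanish exactly when $P=Q$.

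We call such a loss \emph{well-behaved} if it has three further properties.
\begin{description}
\item[Smooth:] There is a continuous polynomial $\mathcal P$ of degree at most $4$ on the mean-zero functions in $L^5[0,1]$ such that $\mathcal L(\delta)=\mathcal P(\delta)+O(\langle|\delta|^5\rangle)$ as $\langle|\delta|^5\rangle\to0$.
\item[Sensitive:] The quadratic part of $\mathcal P$ is not zero.
\item[Monotone:] Passing the observation through a Markov kernel does not increase $L$.
\end{description}
Compared with \citep{Brand18}, we ask for more smoothness, and monotonicity takes the place of discriminativity. We do not assume that $L$ is an $f$-divergence.

The following is a version of Chentsov's description of invariant tensors (see \citep{SAJL}).

\begin{lemma}\label{L:moments}
For a well-behaved loss,
$\mathcal P(\delta)=\gamma_2\langle\delta^2\rangle+\gamma_3\langle\delta^3\rangle+\gamma_4\langle\delta^4\rangle+\gamma_{22}\langle\delta^2\rangle^2$, with $\gamma_2>0$.
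\end{lemma}

\begin{proof}
For bounded $\delta$, the homogeneous parts of $\mathcal P(\delta)$ are the Taylor coefficients of $z\mapsto\mathcal L(z\delta)$, so they depend only on the law of $\delta$. On step functions over $2^l\ge4$ equal intervals, $\mathcal P$ is therefore a symmetric polynomial. Since $\langle\delta\rangle=0$ and $\mathcal P(0)=0$, it has the stated form. The coefficients are unique by the algebraic independence of power sums, so they do not depend on $l$. These step functions are dense. Finally, $\gamma_2\ge0$ because $L\ge0$, and $\gamma_2\ne0$ by sensitivity.
\end{proof}

\section{The function-space case}

\subsection{Well-behaved problems}

Let $J\subset\R^M$ be compact and convex with non-empty interior, and let
\[
\Theta=\{\theta\in\cH:\theta(t)\in J\text{ a.e.}\},\qquad
\Theta^\circ=\{g\in H:g(T)\subset\operatorname{int}J\}.
\]
The observation $x$ consists of $n$ independent pairs $(t_i,y_i)$, with $t_i\sim\mu$ and $y_i\sim Q_{\theta(t_i)}$. We call the problem \emph{well-behaved} if the following hold.
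\begin{enumerate}
\item The laws $Q_b$, $b\in J$, are distinct, and have positive densities $q_b(y)$ continuous in $b$.
\item For $\delta=q_{b+\xi}/q_b-1$, uniformly in $b$ as $\xi\to0$, we have $\E_b|\delta|^5=O(|\xi|^5)$, and each of $\E_b\delta^2$, $\E_b\delta^3$ and $\E_b\delta^4$ is within $O(|\xi|^5)$ of a polynomial in $\xi$ whose coefficients are continuous in $b$. The leading term $\xi^TI(b)\xi$ of $\E_b\delta^2$ is positive definite.
\item The prior is carried by $\Theta\cap\cB$. There it has a density with respect to $G$ that is $\|\cdot\|_\infty$-continuous and lies between two positive constants.
\end{enumerate}
The first two conditions hold for any minimal exponential family, with any link that smoothly embeds $J$ in the interior of the natural parameter space.

Let $\ell$ be the density of the posterior with respect to $G$. On $\Theta\cap\cB$ it, too, is continuous and lies between two positive constants. We define
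\[
f(h|x)=\ell(h)\,e^{-\|h\|_H^2/2}
\]
for $h\in\Theta\cap H$, and $f(h|x)=0$ elsewhere. This gives \eqref{Eq:WF} its meaning. When $m=0$, the determinant there is $1$.

\subsection{The main theorem}

\begin{thm}\label{T:main}
Let the problem and the loss $L$ be well-behaved. For every attenuation function $A$ and every observation $x$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $G$ is smooth, then for every $g\in\Theta^\circ$, as $\epsilon\to0$,
\[
\Prob(L(\bth,g)\le\epsilon\,|\,x)\sim f(g|x)\;G\{\theta:n\gamma_2|\theta|_{I\circ g}^2\le\epsilon\}.
\]
\item If $G$ is smooth and $I_{uu}$ is constant on $J$, then every risk-averse sequence is relatively compact, and
\[
\RA(x)=\WF(x)\ne\emptyset .
\]
\item If $G$ is even and $p=1$, then every risk-averse sequence satisfies
\[
\int I_{uu}\circ h_k\ \longrightarrow\ \min_JI_{uu}.
\]
\end{enumerate}
\end{thm}

Part (a) is the general form of the Wallace-Freeman formula: in finite dimension, the mass of the Fisher ellipsoid on the right is asymptotically proportional to $|I_g|^{-1/2}$. Part (c) holds at every sample size, so it excludes consistency whenever $I_{uu}$ is not constant.

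We begin the proof by trapping each loss ball between two convex sets. By our second assumption on the problem, there are forms $\kappa_3$ and $\kappa_4$ in $\xi$, of degrees $3$ and $4$, such that
\begin{equation}\label{Eq:kappa}
\frac{\E_b[\gamma_2\delta^2+\gamma_3\delta^3+\gamma_4\delta^4]}{2\gamma_2}
=\tfrac12\xi^TI(b)\xi+\kappa_3(b;\xi)+\kappa_4(b;\xi)+O(|\xi|^5).
\end{equation}

\begin{lemma}\label{L:sandwich}
There are $\eta_L,C_1>0$, a function $\psi(r)=2n\gamma_2(r+\gamma_*r^2)$, and continuous functions $V^\pm(b;\xi)$ on $J\times\R^M$, with the following properties.
\begin{enumerate}
\item Uniformly in $b$, the function $V^\pm(b;\cdot)$ has Hessian between $c$ and $C$, has bounded continuous third derivatives, and near the origin equals $\frac12\xi^TI(b)\xi+\kappa^\pm$, where $\kappa^\pm=\kappa_3+\kappa_4\pm C_1|\xi|^5$.
\item Put $\Phi^\pm_{b,h}(\theta)=\int V^\pm(b(t);\theta(t)-h(t))$ for $b\in\Theta$ and $h\in\cH$. For all small $r>0$ and all $\theta,h\in\Theta$,
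\[
\Phi^+_{h,h}(\theta)\le r\text{ and }\|\theta-h\|_\infty\le\eta_L
\ \Longrightarrow\ L(\theta,h)\le\psi(r)\ \Longrightarrow\ \Phi^-_{h,h}(\theta)\le r .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take any pair of laws for a single observation, with likelihood ratio $1+\delta$. Put $z=\langle|\delta|^5\rangle^{1/5}$ and $\mathcal D=\langle\gamma_2\delta^2+\gamma_3\delta^3+\gamma_4\delta^4\rangle/2\gamma_2$. Let $1+\delta_n$ be the ratio for $n$ independent copies. Expanding the product gives $\langle|\delta_n|^5\rangle^{1/5}\le(1+z)^n-1$. From $\langle(1+\delta_n)^j\rangle=\langle(1+\delta)^j\rangle^n$ we get
\[
\langle\delta_n^j\rangle=n\langle\delta^j\rangle+C_{n,j}\langle\delta^2\rangle^2+O(z^5),\qquad j=2,3,4 .
\]
Also $\langle\delta^2\rangle^2=4\mathcal D^2+O(z^5)$. By Lemma~\ref{L:moments}, for suitable $\gamma_*$ and $C_0$ and all small $z$, the loss between the two $n$-fold products satisfies
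\begin{equation}\label{Eq:local}
\psi(\mathcal D-C_0z^5)\le L\le\psi(\mathcal D+C_0z^5).
\end{equation}
In our problem, $\mathcal D\pm C_0z^5$ are integrals over $t$. Write $b=h(t)$, $\xi=\theta(t)-h(t)$ and $l=(\xi^TI(b)\xi)^{1/2}$. For large $C_1$ and small $l$, both integrands lie between $l^2/2+\kappa^-$ and $l^2/2+\kappa^+$.

Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The Hessian of $\chi(l/\eta)\kappa^\pm$ is $O(\eta)$. So for small $\eta$, the function $V^+=l^2/2+\chi(l/\eta)\kappa^+$ has the required properties.

For the second implication we must allow for points $t$ where $\xi$ is large. Fix a small $l_1$ such that $|\kappa^-|\le3l^2/32$ for $l\le l_1$. By compactness, there is a small $\zeta>0$ such that the total variation distance $\mathrm{tv}$ between $Q_{b+\xi}$ and $Q_b$ is at least $\zeta$ whenever $l>l_1$. At such $t$, let $S=\{q_{b+\xi}>q_b\}$, and replace the response $y$ by a coin with success probability
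\[
\frac12+\frac{\zeta}{2\,\mathrm{tv}}\left(1_S(y)-Q_b(S)\right).
\]
This coin is fair under $Q_b$ and has $\delta=\pm\zeta$, so its integrand in $\mathcal D-C_0z^5$ is at least $\zeta^2/4$. After the replacement, $z$ is small for all $\theta$ and $h$. Monotonicity and \eqref{Eq:local} therefore give $L(\theta,h)\ge\psi(\int\tilde V)$, where $\tilde V=l^2/2+\kappa^-$ for $l\le l_1$ and $\tilde V=\zeta^2/4$ otherwise.

It remains to find a convex minorant of $\tilde V$. Choose $c_0\le1/2$ with $c_0l^2/2\le\zeta^2/4$ for all $\xi\in J-b$, and take $\eta\le c_0l_1/2$. Let $\phi(0)=\phi'(0)=0$, with $\phi''$ smooth and non-increasing, equal to $1$ on $[0,\eta/4]$ and to $c_0/2$ on $[\eta/2,\infty)$. Set
\[
V^-=\phi(l)+\chi(l/\eta)\kappa^- .
\]
The Hessian of $\phi(l)$ lies between $c_0I(b)/2$ and $I(b)$, so the first property holds for small $\eta$. For $l\le\eta$, we have $V^-\le\tilde V$ because $\phi(l)\le l^2/2$. For $\eta\le l\le l_1$, this follows from $\phi(l)\le l^2/2-3l^2/32$. For $l>l_1$, it follows from $V^-=\phi(l)\le\eta l/2+c_0l^2/4\le c_0l^2/2$.
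\end{proof}

We next evaluate the Laplace transform of $\Phi_{b,h}$, which stands for either of $\Phi^\pm_{b,h}$. Since the estimator optimises over all centres, no regularity may be assumed of $b$ or $h$. Define
\[
S_\tau(b,h)=\min_{g\in H}\left\{\tfrac12\|g\|_H^2+\tau\Phi_{b,h}(g)\right\},\qquad
\Gamma_\tau(b)=\Delta_\tau(I\circ b)+\tau\,\E\int\kappa_4(b;X_\tau^{I\circ b}).
\]
The last term is $O(\cE_\tau)$. The minimum is attained at a unique $g_\tau$, and $S_\tau\le S_{\tau'}\le(\tau'/\tau)S_\tau$ for $\tau'\ge\tau$.

\begin{lemma}\label{L:Laplace}
Fix $\eta>0$. As $\tau\to\infty$, uniformly over $b\in\Theta$, $h\in\cH$ and Borel sets $K\supseteq\{\theta:\|\theta-g_\tau\|_\infty\le\eta\}$,
\[
-\log\int_Ke^{-\tau\Phi_{b,h}}\,\mathrm{d}G=\Gamma_\tau(b)+S_\tau+O\!\left(\cE_\tau+\sqrt{\cE_\tau S_\tau}\right)+o(1+S_\tau).
\]
If $\kappa_3\equiv0$, the total error is $o(1+\cE_\tau+S_\tau)$.
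\end{lemma}

\begin{proof}
Write $w=I\circ b$, $X=X_\tau^w$ and $D=g_\tau-h$, and suppress the argument $b$ of $V$. Uniform convexity gives $\tau\|D\|^2\le CS_\tau$. The Euler-Lagrange equation is $\langle g_\tau,y\rangle_H=-\tau\int\nabla V(D)\cdot y$. Shifting by $g_\tau$, the Cameron-Martin formula therefore gives
\[
\int_Ke^{-\tau\Phi_{b,h}}\,\mathrm{d}G=e^{-S_\tau-\Delta_\tau(w)}\,\E\left[e^{-\mathcal W(X)};\,X\in K-g_\tau\right],
\]
where $\mathcal W(X)=\tau\int W(X)$ and
\[
W(\xi)=V(D+\xi)-V(D)-\nabla V(D)\cdot\xi-\tfrac12\xi^Tw\xi .
\]
By Taylor's formula and the bound on third derivatives,
\[
|\nabla W|\le C(|D|+|\xi|)|\xi|,\qquad |W-\kappa_3-\kappa_4|\le C(|D||\xi|^2+|\xi|^5).
\]
If $\kappa_3\equiv0$, the third derivatives of $V$ are $O(|\xi|)$, and these bounds improve to
\[
|\nabla W|\le C(|D|+|\xi|^2)|\xi|,\qquad |W-\kappa_4|\le C(|D|^2|\xi|^2+|D||\xi|^3+|\xi|^5).
\]
By (G1), (G2) and the Cauchy-Schwarz inequality, in each case both
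\begin{equation}\label{Eq:errors}
\tau\,\E\int|\nabla W(X)|^2\qquad\text{and}\qquad\tau\,\E\int|(W-\kappa_3-\kappa_4)(X)|
\end{equation}
are of the size of the claimed error.

For an upper bound on the expectation, drop the constraint. Apply Talagrand's inequality to the law whose density with respect to that of $X$ is proportional to $e^{-\mathcal W}$. This gives a coupling with
\[
-\log\E e^{-\mathcal W(X)}=\E\,\mathcal W(X+Y)+\mathcal K\ge\E\left[\mathcal W(X+Y)+\tfrac\tau2|Y|_w^2\right].
\]
The Hessian of $W$ is at least $c-w$. So, pointwise,
\[
W(X+Y)+\tfrac12Y^TwY\ge W(X)+\nabla W(X)\cdot Y+\tfrac c2|Y|^2\ge W(X)-\tfrac1{2c}|\nabla W(X)|^2 .
\]
Since $\E\kappa_3(X)=0$, this and \eqref{Eq:errors} give one half of the claim.

For a lower bound, restrict to $\Omega=\{\|X\|_\infty\le\eta\}$, whose probability tends to $1$. By Jensen's inequality, the expectation is at least $\Prob(\Omega)\exp(-\E[\mathcal W(X)|\Omega])$. The event $\Omega$ is symmetric, so $\kappa_3$ still has mean zero. Conditioning on $\Omega$ changes the mean of $\kappa_4(X(t))$ by $O(v_\tau(t)^2\Prob(\Omega^c)^{1/2})$, and at most doubles the second quantity in \eqref{Eq:errors}. This gives the other half.
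\end{proof}

We now return from Laplace transforms to probabilities. Write
\[
R(h,r)=\Prob(L(\bth,h)\le\psi(r)\,|\,x).
\]
For the next two lemmas, fix a reference weight $w_0$, and put
\[
F_0(r)=G\{\tfrac12|\theta|_{w_0}^2\le r\},\qquad \Gamma^0_\tau(b)=\Gamma_\tau(b)-\Delta_\tau(w_0).
\]

\begin{lemma}\label{L:exact}
Suppose that $\cE_\tau\to0$, or that $\cE_\tau$ is bounded and $\kappa_3\equiv0$. Let $r_i\to0$, and let $\tau_i\to\infty$ solve $\partial_\tau\Delta_\tau(w_0)=r_i$. Let $b_i\in\Theta$ and $h_i\in\cH$ be such that $S_i=S_{\tau_i}(b_i,h_i)$ is bounded and
\begin{equation}\label{Eq:stable}
\Gamma^0_{\tau_i'}(b_i)-\Gamma^0_{\tau_i}(b_i)\to0\quad\text{whenever }\tau_i'/\tau_i\to1 .
\end{equation}
Then
\[
G\{\Phi_{b_i,h_i}\le r_i\}\sim F_0(r_i)\exp\left(-\Gamma^0_{\tau_i}(b_i)-S_i\right).
\]
Moreover, $(h_i)$ is relatively compact. If $h_i\to h$, then $\frac12\|h\|_H^2\le\liminf S_i$, and $\|\theta-h\|_\infty\to0$ in probability under $G$ conditioned on $\{\Phi_{b_i,h_i}\le r_i\}$.
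\end{lemma}

\begin{proof}
Let $F_i$, $Z_i$ and $\varphi_i$ be given by \eqref{Eq:tilt}, for $\Phi_{b_i,h_i}$, $K=\cB$ and $\tau=\tau_i$. Put $\sigma_i=\sigma_{\tau_i}(w_0)$. For fixed $z\in\R$, let $\tau_i'=\tau_i+z/\sigma_i$. Since $\tau_i\sigma_i\to\infty$, we have $\tau_i'/\tau_i\to1$, and expanding the eigenvalue series gives
\[
\Delta_{\tau_i'}(w_0)-\Delta_{\tau_i}(w_0)=zr_i/\sigma_i-z^2/2+o(1).
\]
The error in Lemma~\ref{L:Laplace} is now $o(1)$. By \eqref{Eq:stable}, $\log Z_i(\tau_i)-\log Z_i(\tau_i')$ thus has the same expansion. So if $Y_i$ has density $\varphi_i$, the Laplace transform of $(Y_i-r_i)/\sigma_i$ tends to $e^{z^2/2}$. By (L1),
\begin{equation}\label{Eq:LCLT}
F_i(r_i')\sim\frac{e^{\tau_ir_i}Z_i(\tau_i)}{\sqrt{2\pi}\,\tau_i\sigma_i}\qquad\text{whenever }\tau_i(r_i'-r_i)\to0 .
\end{equation}
The same holds for $F_0$, whose transform is $e^{-\Delta_\tau(w_0)}$. Dividing proves the first claim.

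The minimisers $g_{\tau_i'}$ are bounded in $H$, and $\|g_{\tau_i'}-h_i\|\to0$. This gives relative compactness, and weak lower semicontinuity gives the bound on $\|h\|_H$. If $h_i\to h$, the compact embedding of $H$ shows that $g_{\tau_i'}\to h$ uniformly. The argument above therefore applies equally to $K=\{\|\theta-h\|_\infty\le\eta\}$, for any $\eta>0$, with the same asymptotic result. This is the last claim.
\end{proof}

Take $b_i=h_i=g\in\Theta^\circ$ in this lemma. Then $S_i\le\frac12\|g\|_H^2$, and so $S_i\to\frac12\|g\|_H^2$. Using both signs in Lemma~\ref{L:sandwich} and the continuity of $\ell$, we obtain, under the same hypotheses,
\begin{equation}\label{Eq:pointwise}
R(g,r_i)\sim F_0(r_i)\,f(g|x)\,e^{-\Gamma^0_{\tau_i}(g)} .
\end{equation}

\begin{lemma}\label{L:argmax}
Let $\cE_\tau$ be as in Lemma~\ref{L:exact}. Suppose that $\Gamma^0_\tau$ is bounded on $\Theta$ uniformly for large $\tau$, and that \eqref{Eq:stable} holds for all sequences. Suppose also that, for some continuous $\Gamma$, we have $\Gamma^0_{\tau_i}(b_i)\to\Gamma(b)$ whenever $\tau_i\to\infty$ and $b_i\to b$. Then risk-averse sequences are relatively compact, and
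\[
\RA(x)=\argmax_{h\in\Theta}f(h|x)e^{-\Gamma(h)}\ne\emptyset .
\]
\end{lemma}

\begin{proof}
Let $\Psi=f(\cdot|x)e^{-\Gamma}$. We claim that if $r_i\to0$, $h_i\in\Theta$ and $y=\liminf R(h_i,r_i)/F_0(r_i)>0$, then a subsequence of $(h_i)$ converges to some $h$ with $\Psi(h)\ge y$.

Work with $V^-$, and for $z\in[0,1]$ put
\[
P_i(z)=G\{\Phi^-_{h_i,zh_i}\le r_i\}/F_0(r_i).
\]
Then $R(h_i,r_i)/F_0(r_i)\le CP_i(1)$. The function $P_i$ is log-concave, since it measures translates of one convex set along a line. Suppose that $S_{\tau_i}(h_i,h_i)\to\infty$ along a subsequence. The function $z\mapsto S_{\tau_i}(h_i,zh_i)$ is continuous and vanishes at $0$, so for any fixed $B>0$ it eventually equals $B$ at some $z_i\in(0,1)$. By Lemma~\ref{L:exact}, $P_i(0)$ is bounded and $P_i(z_i)/P_i(0)\to e^{-B}<1$. Log-concavity then gives $P_i(1)\le P_i(z_i)\le Ce^{-B}$. For large $B$, this contradicts $y>0$.

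So $S_{\tau_i}(h_i,h_i)$ is bounded, and by Lemma~\ref{L:exact} we may pass to a subsequence with $h_i\to h$. The same lemma and the continuity of $\ell$ give
\[
R(h_i,r_i)/F_0(r_i)\le(\ell(h)+o(1))P_i(1)\le\Psi(h)+o(1),
\]
which proves the claim.

Let $\bar U_k$ be $U_k$ divided by $\int_0^{a_0}F_0(\psi^{-1}(a/k))(-A'(a))\,\mathrm{d}a$. By \eqref{Eq:mixture}, $\bar U_k(h)$ is an average of $R(h,r)/F_0(r)$ over radii $r\le\psi^{-1}(a_0/k)$. Some radius does at least as well as the average, so the claim holds also for $\bar U_{k_i}(h_i)$ with $k_i\to\infty$. By \eqref{Eq:pointwise}, $\bar U_k\to\Psi$ pointwise on $\Theta^\circ$.

Every $h\in\Theta\cap H$ is the limit in $H$ of its convex combinations with a point of $\Theta^\circ$. These lie in $\Theta^\circ$, and $\Psi$ is continuous along them. Hence $\sup\bar U_k\to\sup\Psi$, and every subsequence of a risk-averse sequence has a further subsequence converging to a maximiser of $\Psi$. Conversely, approaching a maximiser sufficiently slowly through such convex combinations gives a risk-averse sequence.
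\end{proof}

The last lemma is less precise, but needs no smoothness of $G$. Fix $g\in\Theta^\circ$, and $\eta\le\eta_L$ so small that $K=\{\|\theta-g\|_\infty\le\eta\}$ lies in $\Theta$. Let $F_g$ and $Z_g$ be given by \eqref{Eq:tilt} for $\Phi^+_{g,g}$ and this $K$. Call $r$ and $\tau$ \emph{matched} if $r$ maximises $e^{-\tau r}F_g(r)$, that is, if $\tau$ is a supergradient of $\log F_g$ at $r$. As $F_g$ is positive on $(0,\infty)$ and $F_g(0+)=0$, every small $r$ has a match, and so does every large $\tau$. Along matched pairs, $\tau$ increases to infinity as $r$ decreases to $0$.

\begin{lemma}\label{L:compare}
For matched $r\to0$ and $\tau\to\infty$, uniformly in $h\in\Theta$,
\begin{equation}\label{Eq:compare}
\log\frac{R(h,r)}{R(g,r)}\le\Gamma_\tau(g)-\Gamma_\tau(h)+O(1+\cE_\tau).
\end{equation}
If $\kappa_3\equiv0$ and $|\kappa_4|\le\bar\kappa|\xi|^4$ with $\bar\kappa\ge1$, the last term can be replaced by $C+2\log(1+\bar\kappa\cE_\tau)+o(\cE_\tau)$, where $C$ does not depend on $L$. In all cases, $\tau r\asymp N_\tau$ with constants independent of $L$, and $R(g,3r/4)=o(R(g,r))$.
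\end{lemma}

\begin{proof}
Consider any instance of \eqref{Eq:tilt} in which $|\log Z(\tau')+\Delta_{\tau'}(w)|\le B$ for $|\tau'-\tau|\le\tau/2$, where $B\ge1$. Let $\sigma=\sigma_\tau(\mathrm{Id})$. We show that the maximum $\varphi^*$ of $\varphi_\tau$ satisfies
\begin{equation}\label{Eq:peak}
1/(CB\sigma)\le\varphi^*\le CB/\sigma .
\end{equation}
Let $Y,Y'$ be independent with density $\varphi_\tau$. For $0\le z\le\tau/2$, the quantity $\log\E e^{z(Y-Y')}$ is within $CB$ of $2\Delta_\tau(w)-\Delta_{\tau+z}(w)-\Delta_{\tau-z}(w)\asymp z^2\sigma^2$. Taking $z=1/\sigma$, symmetry and Jensen's inequality give $\E|Y-Y'|\le CB\sigma$, and (L2) gives the lower bound. Taking $z=c\varphi^*\le\tau/2$, (L2) gives $z^2\sigma^2\le CB$, and hence the upper bound.

Let $F_h$ and $Z_h$ correspond to $\Phi^-_{h,h}$ and $K=\cB$, and let $S=S_\tau(h,h)$. By Lemma~\ref{L:sandwich}, $R(h,r)\le CF_h(r)$ and $R(g,r)\ge cF_g(r)$. Lemma~\ref{L:Laplace} applies to $Z_h$. It also applies to $Z_g$, for which $S_\tau\le\frac12\|g\|_H^2$ and $g_\tau\to g$ uniformly. So we may take $B_h=C(1+\cE_\tau+S)$ and $B_g=C(1+\cE_\tau)$. If $\kappa_3\equiv0$, we may instead put $\bar\kappa\cE_\tau$ for $\cE_\tau$ here, with $C$ independent of $L$. Since $r$ is the mode of the density belonging to $g$, \eqref{Eq:peak} gives
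\[
\frac{F_h(r)}{F_g(r)}\le CB_hB_g\,\frac{Z_h(\tau)}{Z_g(\tau)} .
\]
Now insert Lemma~\ref{L:Laplace}. The term $-S$ in $\log Z_h$ absorbs all errors that grow with $S$, and both forms of \eqref{Eq:compare} follow.

Finally, \eqref{Eq:peak}, (G1) and (G2) give $\log F_g(r)=\tau r-\Delta_\tau(I\circ g)+o(N_\tau)$. Comparing this with $F_g(r)\le e^{\tau'r}Z_g(\tau')$ at $\tau'=\tau/2$ and $\tau'=3\tau/2$ gives $\tau r\asymp N_\tau$. Comparing it with $R(g,3r/4)\le Ce^{3\tau r/4}Z_h(\tau)$, for $h=g$, gives the last claim.
\end{proof}

If $(h_k)$ is risk averse, then eventually $U_k(h_k)\ge U_k(g)/2$. By \eqref{Eq:mixture}, there are radii $r_k\to0$ with $R(h_k,r_k)\ge R(g,r_k)/2$. So for every $g\in\Theta^\circ$ there are $\tau_k\to\infty$ with
\begin{equation}\label{Eq:beats}
\Gamma_{\tau_k}(h_k)\le\Gamma_{\tau_k}(g)+O(1+\cE_{\tau_k}),
\qquad
\Delta_{\tau_k}(I\circ h_k)\le\Delta_{\tau_k}(I\circ g)+o(N_{\tau_k}).
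\end{equation}
If $\kappa_3\equiv0$ and $\cE_\tau\to\infty$, the error in the first inequality is $o(\cE_{\tau_k})$.

\begin{proof}[Proof of Theorem~\ref{T:main}]
(a) Take $w_0=I\circ g$. Then $\Gamma^0_\tau(g)\to0$, and \eqref{Eq:pointwise} gives $R(g,r)\sim f(g|x)F_0(r)$. For $\epsilon=\psi(r)$, the ellipsoid in the statement has mass $F_0(r+\gamma_*r^2)$. This is asymptotic to $F_0(r)$ by \eqref{Eq:LCLT}, because $\tau r^2\asymp\tau(\int v_\tau)^2\le\cE_\tau\to0$.

(b) Fix $g_0\in\Theta^\circ$ and take $w_0=I\circ g_0$. For $b,b'\in\Theta$, the operators of $I\circ b$ and $I\circ b'$ on $\cH$ have the same $uu$-block. Their difference therefore has rank at most $2m$ and trace norm at most $C\|I\circ b-I\circ b'\|$. By (G3), the functions $b\mapsto\Delta_\tau(I\circ b)-\Delta_\tau(w_0)$ are uniformly bounded and equicontinuous. By (G1) and (G3), they satisfy \eqref{Eq:stable}. With $w_1=I\circ b$, their pointwise limit is
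\[
\frac12\int_0^1\tr\left[\hat w_z^{-1}(\hat w_1-\hat w_0)\right]\mathrm{d}z
=\frac12\log\det(\hat w_0^{-1}\hat w_1)
=\frac12\log\frac{|I_b^{\mathrm{eff}}|}{|I_{g_0}^{\mathrm{eff}}|},
\]
because $I_b^{\mathrm{eff}}$ is the Schur complement of the common $uu$-block in $\hat w_1$. These functions differ from $\Gamma_\tau^0$ by $O(\cE_\tau)=o(1)$, so Lemma~\ref{L:argmax} applies.

(c) Let $I_*=\min_JI_{uu}$. The operators of $I\circ b$ and of the scalar weight $(I_{uu}\circ b)\mathrm{Id}$ differ by an operator of bounded rank and norm. Applying (G3) twice and using evenness,
\[
cN_\tau\int(I_{uu}\circ b-I_*)-C\le\Delta_\tau(I\circ b)-\Delta_\tau(I_*\mathrm{Id})\le CN_\tau\int(I_{uu}\circ b-I_*)+C .
\]
By \eqref{Eq:beats}, $\limsup\int(I_{uu}\circ h_k-I_*)\le C\int(I_{uu}\circ g-I_*)$ for every $g\in\Theta^\circ$. Since $H$ is dense in $\cB$, we can take $g$ uniformly close to a constant that minimises $I_{uu}$.
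\end{proof}

\subsection{Feasibility and necessity}

\subsubsection{Feasibility}

Let $\mathsf F$ be convex and finite on $[0,\infty)$ and five times continuously differentiable near $1$, with $\mathsf F(1)=0$, $\mathsf F''(1)>0$ and $\mathsf F(r)=O(r^5)$ at infinity. Then $\mathsf F(1+\delta)$ is within $C|\delta|^5$ of its Taylor polynomial of degree $4$, so the $f$-divergence $\langle\mathsf F(1+\delta)\rangle$ is well-behaved. This covers the squared Hellinger, Kullback-Leibler, $\chi^2$ and Jensen-Shannon divergences.

The block $I_{uu}$ is constant for binary responses with success probability $\sin^2u$, and for Poisson responses with mean $u^2$. For an example with a non-trivial determinant, take three outcomes with probabilities $\sin^2u$, $\cos^2u\sin^2\beta$ and $\cos^2u\cos^2\beta$. Here $I_{uu}=4$ and $I_\theta^{\mathrm{eff}}=4\int\cos^2u$.

A standard argument for penalised likelihood shows that the resulting estimator learns the truth.

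\begin{thm}\label{T:rate}
In a well-behaved problem, suppose that $|\log q_a(y)-\log q_b(y)|\le\Lambda(y)|a-b|$, with $\sup_b\E_b\Lambda^2<\infty$. If the data are drawn under $\theta_0\in\Theta$, then as $n\to\infty$,
\[
\|\WF-\theta_0\|^2=O_P\!\left(\frac{N_n+\alpha_n}{n}\right)=o_P(1),\qquad
\alpha_n=\min_{g\in\Theta\cap H}\left\{\|g\|_H^2+n\|g-\theta_0\|^2\right\}.
\]
\end{thm}

\begin{proof}
Let $g$ attain $\alpha_n$, put $\|y\|_n^2=\|y\|_H^2+n\|y\|^2$, and let $\mathbb G(\theta)$ be the centred log-likelihood ratio of $\theta$ against $g$. The Kullback-Leibler divergence between $Q_a$ and $Q_b$ is of order $|a-b|^2$. For nearby points this follows from the moment expansions, and for distant ones from Pinsker's inequality and the bound by $\Lambda$. Comparing the objective in \eqref{Eq:WF} at $\WF$ and at $g$ therefore gives
\[
c\|\WF-g\|_n^2\le C(1+\alpha_n)+\mathbb G(\WF).
\]
By symmetrisation and the vector contraction inequality \citep{Maurer}, with independent Rademacher vectors $\varepsilon_i$,
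\[
\E\sup_{\theta\in\Theta,\,\|\theta-g\|_n\le z}\mathbb G(\theta)
\le C\,\E\sup_{\|y\|_n\le z}\sum_i\Lambda(y_i)\,\varepsilon_i\cdot y(t_i)\le Cz\sqrt{N_n}.
\]
The last step holds because the squared dual norms of the coordinates of $y\mapsto y(t)$ sum to $v_n(t)$. Markov's inequality on dyadic shells now gives $\|\WF-g\|_n^2=O_P(N_n+\alpha_n)$. Finally, $N_n=o(n)$ by (G2), and $\alpha_n=o(n)$ because $\Theta\cap H$ is dense in $\Theta$.
\end{proof}

Take a Mat\'ern prior of smoothness $\nu>d/2$, and a truth of Sobolev smoothness $\nu$ with values in the interior of $J$. Smoothing $\theta_0$ at scale $n^{-1/(2\nu+d)}$ gives $\alpha_n=O(N_n)$. The error is then of the usual minimax order $n^{-\nu/(2\nu+d)}$.

\subsubsection{Necessity of a variance-stabilising link}

For one unknown function under a smooth, even prior, and under the Lipschitz condition of Theorem~\ref{T:rate}, we have now shown that risk-averse estimation is consistent if and only if $I_{uu}$ is constant.

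The condition also matters in ordinary regression. With responses $N(u(t),e^{2\beta})$, we have $I_{uu}=e^{-2\beta}$, so the estimated noise level is always the largest one allowed. With responses $N(e^\beta u(t),e^{2\beta})$, we have $I_{uu}=1$, and the estimator is consistent.

With several unknown functions, a suitable link may not exist. By the \emph{periodic Mat\'ern process} of order $s>d/2$ we mean the stationary process on $\R^d/\mathbb Z^d$ with covariance eigenvalues $(1+|2\pi j|^2)^{-s}$, $j\in\mathbb Z^d$.

\begin{thm}\label{T:curved}
Consider a well-behaved problem with $m=0$, in which the covariance of $G$ is that of the periodic Mat\'ern process multiplied by a positive definite $p\times p$ matrix $\Xi$. Suppose that $I$ is not constant on $J$. For Lebesgue-almost every $\Xi$, there is a non-empty open subset of $\Theta$ that is disjoint from $\RA(x)$ for every $n$, $x$, $A$ and well-behaved $L$.
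\end{thm}

\begin{proof}
Let $\Upsilon_\Xi(a)=\tr[(\Xi I(a))^{d/2s}]$. For a constant $a\in J$, the eigenvalues $c_j(I(a))$ are the products of the Mat\'ern eigenvalues with those of $\Xi I(a)$. Comparing the sum with an integral gives $\Delta_\tau(I(a))\sim C\tau^{d/2s}\Upsilon_\Xi(a)$. Also $N_\tau\asymp\tau^{d/2s}$.

Choose interior points $a,a'$ with $I(a)\ne I(a')$. The difference $\Upsilon_\Xi(a)-\Upsilon_\Xi(a')$ is real-analytic in $\Xi$. It is not identically zero, as one sees by letting $\Xi\to\xi\xi^T$ with $\xi^TI(a)\xi\ne\xi^TI(a')\xi$. So it is non-zero for almost every $\Xi$, and by symmetry we may take it to be positive.

By (G3), $|\Delta_\tau(I\circ h)-\Delta_\tau(I(a))|\le CN_\tau\int|I\circ h-I(a)|$. Hence, for large $\tau$, $\Delta_\tau(I\circ h)\ge\Delta_\tau(I(a'))+cN_\tau$ throughout a fixed neighbourhood of the constant $a$. By \eqref{Eq:beats} with $g=a'$, every risk-averse sequence eventually stays outside this neighbourhood.
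\end{proof}

A parametrisation with constant $I$ exists only if the Fisher metric is flat (compare \citep{Holland}). That metric is spherical for the trinomial family, and hyperbolic for the normal family with unknown mean and variance. For three-class classification and for heteroscedastic regression, Theorem~\ref{T:curved} therefore applies to \emph{every} link.

\section{Estimation under rough priors}

It remains to examine the smoothness assumption. We do so in binary regression with the variance-stabilising link: $Q_b$ has success probability $\sin^2b$, and $J\subset(0,\pi/2)$ has $\pi/4$ in its interior. Here $I\equiv4$. Let
\[
\rho(b)=\frac1{\sin^2b\,\cos^2b}
\]
be the reciprocal of the variance of the response. Its unique minimum is $\rho(\pi/4)=4$, at the fair coin.

Call a well-behaved loss \emph{balanced} if $\gamma_3=-\gamma_2/2$, and define its \emph{index} as $\lambda=\gamma_4/\gamma_2-5/16$. Taylor expansion shows that the Jensen-Shannon, squared Hellinger and Jeffreys divergences are balanced, with indices $-1/48$, $0$ and $1/48$.\footnote{The Jeffreys divergence has $\mathsf F(r)=(r-1)\log r$, which is infinite at $0$. For fixed $n$, the likelihood ratios in this problem are bounded below. Replacing $\mathsf F$ near $0$ by a tangent line therefore gives a well-behaved loss with the same values.} For any $\lambda\ge0$, the function $\mathsf F(r)=(\sqrt r-1)^2+\lambda(r-1)^4/4$ gives a balanced loss of index $\lambda$.

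\begin{thm}\label{T:rough}
In this problem, let $G$ be even.
\begin{enumerate}[label=(\alph*)]
\item $G$ is smooth if and only if, for all $n$, $x$, $A$ and well-behaved $L$, the distance from every risk-averse sequence to $\WF(x)$ tends to zero.
\item If $G$ is the periodic Mat\'ern process of order $s=d$ and $L$ is balanced, then
\[
\RA(x)=\argmax_{h\in\Theta}f(h|x)\exp\left(-6\lambda\omega_d\int\rho\circ h\right),\qquad
\omega_d=\left(\int_{\R^d}\frac{\mathrm{d}z}{1+|2\pi z|^{2d}}\right)^2 .
\]
\item If $\cE_\tau\to\infty$ and $L$ is balanced, then for every $x$, every risk-averse sequence satisfies $\int\lambda\rho\circ h_k\to\min_J\lambda\rho$. In particular, if $\lambda>0$, then $\RA(x)$ is the constant $\pi/4$.
\end{enumerate}
\end{thm}

\begin{proof}
We have $2(\sqrt{1+\delta}-1)^2=\delta^2/2-\delta^3/4+5\delta^4/32+O(|\delta|^5)$, and the mean of the left side under $Q_b$ is $4(1-\cos\xi)$. Also $\E_b\delta^4=16(\rho(b)-3)\xi^4+O(|\xi|^5)$. For a balanced loss, \eqref{Eq:kappa} therefore holds with
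\[
\kappa_3\equiv0,\qquad\kappa_4(b;\xi)=\left(8\lambda(\rho(b)-3)-\tfrac16\right)\xi^4 .
\]
The weight is the constant $4$, so $X_\tau^w(t)$ has variance $v_{4\tau}(t)$, and
\begin{equation}\label{Eq:anomaly}
\Gamma_\tau(h)-\Gamma_\tau(g)=24\lambda\tau\int(\rho\circ h-\rho\circ g)\,v_{4\tau}^2 .
\end{equation}

(b) Comparing the eigenvalue sum with an integral gives $\tau v_\tau^2\to\omega_d$, and so $\tau v_{4\tau}^2\to\omega_d/4$. Lemma~\ref{L:argmax} applies with $w_0=4$ and with $\Gamma(h)$ equal to $6\lambda\omega_d\int\rho\circ h$ plus a constant.

(c) Combine \eqref{Eq:anomaly} with \eqref{Eq:beats}, whose error is now $o(\cE_{\tau_k})$. By evenness,
\[
\limsup_k\int(\lambda\rho\circ h_k-\min_J\lambda\rho)\le C\int(\lambda\rho\circ g-\min_J\lambda\rho)
\]
for every $g\in\Theta^\circ$, and the right side can be made arbitrarily small.

(a) If $G$ is smooth, apply Theorem~\ref{T:main}(b). Suppose instead that $\cE_{\tau_i}\ge\epsilon_0>0$ for some $\tau_i\to\infty$.

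Choose $x$ with so many successes near one design point, and no failures, that the constant $\pi/4$ is not in $\WF(x)$. The set $\WF(x)$ is compact. For some $\epsilon>0$, the set $\mathcal N=\{h\in\Theta:\int(\rho\circ h-4)\ge\epsilon\}$ therefore contains all points of $\Theta$ within a fixed positive distance of it.

Let $L$ be balanced of index $\lambda\ge1$. No constant below depends on $\lambda$. By \eqref{Eq:anomaly} and evenness, we can fix $g\in\Theta^\circ$ so close to $\pi/4$ that $\Gamma_\tau(h)-\Gamma_\tau(g)\ge c\lambda\cE_\tau$ on $\mathcal N$. Lemma~\ref{L:compare}, with $\bar\kappa=C\lambda$, then gives
\begin{equation}\label{Eq:penalty}
R(h,r)\le Ce^{-c\lambda\cE_\tau}R(g,r)
\end{equation}
for all $h\in\mathcal N$ and all matched pairs with $r$ small.

For matched pairs, evenness and Lemma~\ref{L:compare} give $\cE_\tau\asymp N_\tau^2/\tau\asymp\tau r^2$. Let $r_i$ be matched with $\tau_i$. Each $r\in[r_i/4,r_i)$ is matched with some $\tau\ge\tau_i$, and for this $\tau$ we get $\cE_\tau\ge c\epsilon_0$.

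Choose $k_i$ so that the radii $\psi^{-1}(a/k_i)$ lie in $[r_i/4,r_i)$ for all $a\in[a_0/2,a_0]$. Since $A(3a_0/4)>0$, the last claim of Lemma~\ref{L:compare} shows that the values $a<a_0/2$ contribute a vanishing share of $U_{k_i}(g)$ in \eqref{Eq:mixture}. Integrating \eqref{Eq:penalty}, we find
\[
\sup_{\mathcal N}U_{k_i}\le\left(Ce^{-c\lambda\epsilon_0}+o(1)\right)U_{k_i}(g).
\]
For a sufficiently large fixed $\lambda$, the factor on the right is eventually below $1/2$. Every risk-averse sequence then lies outside $\mathcal N$ infinitely often, and does not approach $\WF(x)$.
\end{proof}

For $d=1$, part (b) concerns the periodic Ornstein-Uhlenbeck prior, whose paths are as rough as Brownian motion. Here $\omega_1=1/4$, so the Jeffreys and Jensen-Shannon divergences add $\frac1{32}\int\rho\circ h$ and $-\frac1{32}\int\rho\circ h$, respectively, to the penalty obtained from the Hellinger distance. Part (c) covers all Mat\'ern priors of smoothness below $d/2$. For stationary priors, part (a) says that the axioms characterise the Wallace-Freeman estimator in this problem exactly when the covariance eigenvalues are $o(j^{-2})$.

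\end{document}
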